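# Approximate Pareto Trees for Multiobjective Shortest Paths with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

With one objective, the shortest paths from a source to all nodes fit into a tree with one label per node. We ask for the multiobjective counterpart: how many labels per node does a *prefix-closed* set of paths need in order to contain a $(1+\varepsilon)$-Pareto set for every node?

Consider an $n$-node digraph with a fixed number $d\ge2$ of positive edge costs, each varying by a factor of at most $C$, and let $L=\log(nC)$. For a single node, $O((L/\varepsilon)^{d-1})$ paths suffice, even if one objective must be exact. We show that, for fixed $\varepsilon$, a tree with $O(L^{d-1})$ labels per node serves all nodes. If one objective must be exact, we achieve $O(L^{d-1}\log n)$ for fixed $\varepsilon$, and $O((L\log n/\varepsilon)^{d-1})$ for every $\varepsilon\le1$. All these trees can be built in polynomial time.

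For trees, exactness has a price. When $C\ge n$, $\varepsilon\le1/8$ and $L/\varepsilon\le n^{1/(3d)}$, there are acyclic digraphs, with costs of polynomial bit length, on which it forces
$$\Omega\big((L/\varepsilon)^{d-1}(\log n)^{1-O(1/\log(1/\varepsilon))}\big)$$
labels at some node. In this range, for two objectives of which one is exact and $\varepsilon\le1/\log n$, the answer is therefore $\Theta(L\log n/\varepsilon)$.

## 1 Introduction

In the single-source multiobjective shortest path problem, every edge carries $d$ costs, and we seek the trade-off among these costs for the paths from a source $s$ to each node. The exact trade-off can have exponential size. Papadimitriou and Yannakakis [11] showed that a small $(1+\varepsilon)$-approximation always exists. In our notation it has $O((L/\varepsilon)^{d-1})$ paths. The same bound holds for *one-exact* sets, which make no error in one chosen objective [9].

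A labelling algorithm stores each path as its last edge and a pointer to the label of a shorter path. The stored paths are thus closed under prefixes and form a tree. If this tree contains an approximate Pareto set for every node, we call it a *Pareto tree*. Its *width* is the largest number of its paths that end at one node.

Small Pareto sets do not obviously yield a narrow tree. The paths chosen for different targets may reach a common node along many different prefixes. Merging nearly equal prefixes causes an error, and these errors accumulate along a path. For this reason the FPTAS of Tsaggouris and Zaroliagis [12] works with accuracy about $\varepsilon/n$, and its label arrays have $O((nL/\varepsilon)^{d-1})$ entries. We ask how much of this overhead is inherent in the tree. It is observed in [12] that one objective can be kept exact for free, and we also ask whether this remains true for the narrowest trees.

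### 1.1 Pareto Trees

We know of no earlier study of the minimum width. Labelling schemes derived from [12], such as [5], keep its fine grid. Faster algorithms have come from other methods. Ashvinkumar, Bernstein and Karczmarz [2] obtained $o(mn)$ time for bicriteria approximation of restricted shortest paths in digraphs with $m$ edges. Ashvinkumar [1] recently obtained near-linear time for any fixed number of objectives, all of them approximated.

The latter work is the closest to ours. It notes that logarithmically many shortest path trees give a constant-factor approximation for two objectives. For a factor of $1+\varepsilon$ it stores a table from which a path is recovered either randomly, or by a rule that depends on the part already recovered. This table is not a tree, and no objective is exact.

Table 1 summarizes our results. For fixed $\varepsilon$, the worst-case width of a Pareto tree is within a constant factor of the worst-case size of one Pareto set. For one-exact trees this fails, for every $d\ge 2$ and every sufficiently small fixed $\varepsilon$: the factor lies between $(\log n)^{1-\delta}$ and $\log n$, where $\delta\to0$ as $\varepsilon\to0$.

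| | One Pareto set | Array size in [12] | Width: upper bound | Width: lower bound |
|---|---|---|---|---|
| Approximate, fixed $\varepsilon$ | $L^{d-1}$ | $(nL)^{d-1}$ | $L^{d-1}$ | $L^{d-1}$ |
| One-exact, fixed $\varepsilon$ | $L^{d-1}$ | $(nL)^{d-1}$ | $L^{d-1}\log n$ | $L^{d-1}(\log n)^{1-\delta}$ |
| One-exact, $\varepsilon\le1/\log n$ | $(L/\varepsilon)^{d-1}$ | $(nL/\varepsilon)^{d-1}$ | $(L\log n/\varepsilon)^{d-1}$ | $(L/\varepsilon)^{d-1}\log n$ |

*Table 1: Bounds up to constant factors, with $\delta=O(1/\log(1/\varepsilon))$. The lower bounds assume $C\ge n$, $\varepsilon\le1/8$ and $L/\varepsilon\le n^{1/(3d)}$. The first lower bound is standard. The other entries in the last two columns are Theorems 1–3.*

The last row is tight for $d=2$. The gap in the second row, and the gap in the last row for $d\ge3$, remain open. Our results concern size, and we claim no improvement in running time.

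Our first construction uses a hierarchy of hubs with logarithmically many ranks. Such hierarchies have been used to control errors in approximate shortest paths, for example in [2, 3, 8]. We avoid further logarithmic factors in two ways. We choose the hubs as an approximately stable committee in the sense of Jiang, Munagala and Wang [10], and we let all ranks share one set of array positions. Our second construction reduces $d$ objectives to one or two, using the steering argument from Blackwell's approachability theorem [4].

### 1.2 Applications

**QoS Routing Tables.** On the reversed graph, the width is the number of entries per destination that a node needs for forwarding by label swapping. Our bounds therefore apply to such tables.

**Non-Additive Shortest Paths.** A single one-exact tree contains near-optimal paths for all targets and all bounded-degree utility functions considered in [12].

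**Sparse Subgraphs.** The edges of a Pareto tree form a subgraph of small in-degree that preserves all trade-offs from $s$. For two objectives, our lower bound also applies to this in-degree.

## 2 Preliminaries

Let $G=(V,E)$ be a digraph with $n\ge2$ nodes, possibly with parallel edges, and let $\mathbf c:E\to\mathbb Q_{>0}^d$. Costs add along paths. We assume that no edge enters the source $s$. The *cost ratio* $C$ is the maximum of $c_i(e)/c_i(e')$ over all $i,e,e'$, and $L=\log(nC)$.

Logarithms are binary unless indicated, vector inequalities are componentwise, and $\varepsilon\in(0,1]$ is rational. Hidden constants may depend on $d$. *Polynomial time* means polynomial in the input size and $1/\varepsilon$. We write $k=d-1$, $\mathbf a=(c_1,\dots,c_k)$ and $b=c_d$.

Let $p$ and $q$ be paths from $s$ to the same node. We say that $q$ *covers* $p$ if $\mathbf c(q)\le(1+\varepsilon)\mathbf c(p)$. It covers $p$ *one-exactly* if, in addition, $b(q)\le b(p)$.

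A *path tree* is a finite set of paths from $s$ that is closed under prefixes. It is a *(one-exact) $\varepsilon$-Pareto tree* if every path from $s$ is covered (one-exactly) by one of its members. It suffices to cover simple paths.

We allow paths to repeat nodes, but this is only a convenience. Erase the loops of each path in the order in which they arise. By induction, every prefix of the erased version of $p$ is the erased version of a prefix of $p$. Hence the result is again a path tree, and neither its costs nor its width have increased.

Our lower bounds concern the range
$$C\ge n,\qquad \varepsilon\le1/8,\qquad L/\varepsilon\le n^{1/(3d)}.\tag{1}$$
In this range one node may already need $\Omega((L/\varepsilon)^{d-1})$ paths. To see this, take parallel edges with costs $c_i=(1+2\varepsilon)^{w_i}$, where $\mathbf w$ ranges over the non-negative integer vectors of sum $\lfloor\log_{1+2\varepsilon}C\rfloor$. None of these edges covers another.

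Finally, consider *lists*, that is, sequences of distinct items. A set $S$ *exposes* an item in a list if the item occurs there and neither it nor any earlier item belongs to $S$.

**Lemma 1.** *Given $N$ lists, one can find in polynomial time a set $S$ of at most $N/2$ of their items that exposes each item in at most $96$ lists.*

If lists are read as voters' rankings, this is, up to the constant, a special case of the theorem of [10] on approximately stable committees. The Appendix gives a proof with a deterministic algorithm.

## 3 Constructing Pareto Trees

### 3.1 The Rank Construction

In this subsection we assume that $\mathbf a(e)\ge\mathbf 1$ for every edge $e$ leaving $s$. Given $U\ge2$, we cover one-exactly all paths $p$ with $\mathbf a(p)\le U\mathbf 1$. Let
$$R=\lceil\log n\rceil,\qquad \gamma=\frac{\varepsilon}{4n(R+1)},\qquad \rho=(1+\gamma)^n,\qquad \Gamma=\lceil\log_\rho U\rceil+1 .$$
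Then $\rho^{2R+2}\le\exp(\varepsilon/2)\le1+\varepsilon$ and $\Gamma+R=O(\log n\log U/\varepsilon)$.

**The table.** We start from a table on a fine geometric grid, as in [12]. A *budget* is a $k$-vector each of whose entries is $0$ or $(1+\gamma)^j$ for an integer $0\le j\le n\Gamma$. For a budget $\mathbf x\ge\mathbf a(e)$, let $\mathbf x\ominus e$ be the largest budget not exceeding $\mathbf x-\mathbf a(e)$. Put $f(s,\mathbf x)=0$, and for $v\ne s$ put
$$f(v,\mathbf x)=\min\{f(u,\mathbf x\ominus e)+b(e)\;:\;e=(u,v)\in E,\ \mathbf a(e)\le\mathbf x\},$$
where $\min\emptyset=\infty$. Budgets strictly decrease, so the recursion is well founded. Induction gives three facts.

* (F1) $f(v,\mathbf x)$ is non-increasing in $\mathbf x$.
* (F2) If $v\ne s$ and $f(v,\mathbf x)<\infty$, then $\mathbf x\ge\mathbf 1$.
* (F3) If $p$ is an $s$-$v$ path with $j$ edges and $\mathbf x\ge(1+\gamma)^j\mathbf a(p)$, then $f(v,\mathbf x)\le b(p)$.

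For (F3), write $p=p'e$ and note that $\mathbf x-\mathbf a(e)\ge(1+\gamma)^j\mathbf a(p')$. If $p'$ is non-empty, then $\mathbf a(p')\ge\mathbf 1$, so rounding down loses at most a factor of $1+\gamma$.

A *state* is a pair $(v,\mathbf x)$ with $v\ne s$ and $f(v,\mathbf x)<\infty$. Fix a minimizing edge $e=(u,v)$ for each state. If $u\ne s$, the *successor* of the state is $(u,\mathbf x\ominus e)$. The *thread* of a state is the sequence obtained by starting there and taking successors. Both the budget and the value of $f$ strictly decrease along a thread, so by (F1) it visits no node twice.

The *cell* of a state $(v,\mathbf x)$ is $(v,\mathbf g)$, where $g_i=\lceil\log_\rho x_i\rceil\in\{0,\dots,\Gamma\}$. The *corner* of this cell is $(v,(\rho^{g_1},\dots,\rho^{g_k}))$. By (F1), it is also a state.

**The ranks.** Let $S_0$ be the set of all cells of states. The threads of *rank* $r$ are those starting at the corners of the cells in $S_r$. For $r=0,\dots,R-1$, view these threads as lists of cells, and let $S_{r+1}$ be the set given by Lemma 1. Put $S_{R+1}=\emptyset$. Since $|S_0|\le n(\Gamma+1)^k$, we have $|S_R|\le(\Gamma+1)^k$.

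Follow each thread of rank $r$ up to and including its first state with cell in $S_{r+1}$, or to its end if there is no such state. Each state $(v,\mathbf x)$ encountered gives a *token* $(v,\mathbf x,r)$. The token is *stopped* if its cell lies in $S_{r+1}$, and *moving* otherwise.

The *key* of a token of rank $r$ in cell $(v,\mathbf g)$ is $\mathbf g-r\mathbf 1$. We *keep* a moving token if no moving token of higher rank has the same node and key.

**Lemma 2.** *At most $97(\Gamma+R+1)^k$ tokens are kept at each node.*

*Proof.* There are at most $(\Gamma+R+1)^k$ keys. Kept tokens with the same node and key have the same rank, and hence the same cell. If that rank is less than $R$, there are at most $96$ of them by Lemma 1. In addition, each node has at most $|S_R|$ tokens of rank $R$. ∎

Say that $(v,\mathbf x',r')$ *replaces* $(v,\mathbf x,r)$ if
$$\mathbf x\le\mathbf x'\le\rho^{2(r'-r)}\mathbf x .$$
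This relation is reflexive and transitive.

**Lemma 3.** *Every token is replaced by a kept token.*

*Proof.* It suffices to show that a token $(v,\mathbf x,r)$ that is not kept is replaced by a token of higher rank.

If it is stopped, the corner of its cell starts a thread of rank $r+1$. That corner is a token whose budget lies between $\mathbf x$ and $\rho\mathbf x$.

If it is moving, some token $(v,\mathbf x',r')$ with $r'>r$ has the same key. Their cells satisfy $\mathbf g'=\mathbf g+(r'-r)\mathbf 1$, so for every $i$,
$$x_i\le\rho^{g_i'-1}<x_i'\le\rho^{g_i'}<\rho^{r'-r+1}x_i\le\rho^{2(r'-r)}x_i .\qquad∎$$

**Lemma 4.** *Suppose that $\mathbf a(e)\ge\mathbf 1$ on the edges leaving $s$, and let $U\ge2$. There is a path tree of width $O((\log n\log U/\varepsilon)^k)$ that covers one-exactly every path $p$ with $\mathbf a(p)\le U\mathbf 1$. It can be built in time polynomial in the input size, $\log U$ and $1/\varepsilon$.*

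*Proof.* We assign an $s$-$v$ path $p_\nu$ to each kept token $\nu=(v,\mathbf x,r)$, in increasing order of $f(v,\mathbf x)$, such that
$$b(p_\nu)\le f(v,\mathbf x),\qquad \mathbf a(p_\nu)\le\rho^{2(R-r)}\mathbf x .\tag{2}$$
Let $e=(u,v)$ be the minimizing edge of $(v,\mathbf x)$. If $u=s$, take $p_\nu=e$. Otherwise $(u,\mathbf x\ominus e,r)$ is a token, because $\nu$ is moving. Let $\nu'=(u,\mathbf x',r')$ be a kept token that replaces it. By (F1), $f(u,\mathbf x')\le f(v,\mathbf x)-b(e)$, so $p_{\nu'}$ is already defined. Take $p_\nu=p_{\nu'}e$. The first part of (2) follows, and
$$\mathbf a(p_\nu)\le\rho^{2(R-r')}\mathbf x'+\mathbf a(e)\le\rho^{2(R-r)}(\mathbf x\ominus e)+\mathbf a(e)\le\rho^{2(R-r)}\mathbf x .$$
Together with the empty path, these paths form a path tree. Lemma 2 bounds its width.

Now let $p$ be a non-empty simple $s$-$v$ path with $\mathbf a(p)\le U\mathbf 1$, and put $x_i=\rho^{\lceil\log_\rho a_i(p)\rceil+1}$. By (F3), $f(v,\mathbf x)\le b(p)$. Thus $(v,\mathbf x)$ is a corner and $(v,\mathbf x,0)$ is a token. Let $\nu$ be a kept token that replaces it. By (2) and (F1), $b(p_\nu)\le b(p)$ and
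$$\mathbf a(p_\nu)\le\rho^{2R}\mathbf x\le\rho^{2R+2}\mathbf a(p)\le(1+\varepsilon)\mathbf a(p).$$
The table has polynomial size and Lemma 1 is applied $R$ times, which gives the time bound. ∎

Scale every objective so that its smallest edge cost is $1$, and take $U=nC$. We obtain our first result.

**Theorem 1.** *A one-exact $\varepsilon$-Pareto tree of width $O((L\log n/\varepsilon)^{d-1})$ can be built in polynomial time.*

### 3.2 The Steering Construction

We now remove all but one of the factors $\log n$, and the last one too when no objective is exact. In return, the dependence on $\varepsilon$ becomes a larger polynomial.

We treat two cases together. In the *exact case* let $h=d-1$, and in the *approximate case* let $h=d$. Let $\bar{\mathbf c}$ consist of the first $h$ objectives, each multiplied by an arbitrary positive factor. Put $\kappa=1/\lceil28h^2/\varepsilon\rceil$ and $\tau=\kappa^4$.

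Given a path tree $\mathcal T_0$ and a set $A\subseteq V$, we extend $\mathcal T_0$ in $2h/\tau$ stages. To obtain $\mathcal T_{t+1}$ from $\mathcal T_t$, we consider every pair
$$\mathbf z\in\tau\mathbb Z^h\cap[0,2)^h,\qquad \boldsymbol\lambda\in\{\kappa,2\kappa,\dots,1\}^h .$$
A *seed* is a path $qe$ with $q\in\mathcal T_t$ that ends in $A$ and satisfies $\bar{\mathbf c}(qe)\in\mathbf z+[0,\tau)^h$. A *shoot* is a seed followed by a possibly empty path inside $A$. The *score* of a shoot $y$ is $\operatorname{sc}(y)=\boldsymbol\lambda\cdot(\bar{\mathbf c}(y)-\mathbf z)$.

Form an auxiliary graph with two objectives as follows. Give each edge $e$ of $G[A]$ the costs $(\boldsymbol\lambda\cdot\bar{\mathbf c}(e)/\tau,\ b(e))$. For each seed $y$, add an edge with costs $(1+\operatorname{sc}(y)/\tau,\ b(y))$ from a new source to the end of $y$. The non-empty paths from the new source represent shoots, and a shoot $y$ has first cost $1+\operatorname{sc}(y)/\tau$.

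In the approximate case, compute a shortest path tree for the first cost. In the exact case, apply Lemma 4 with $U=2h+1$ and accuracy $\kappa/(2h+1)$. Add the resulting shoots to the tree. This preserves prefix closure and ensures the following property.

> (P) For every shoot $y$ of score at most $2h\tau$, the tree $\mathcal T_{t+1}$ contains a shoot $y'$ with the same end and with $\operatorname{sc}(y')\le\operatorname{sc}(y)+\kappa\tau$. In the exact case, also $b(y')\le b(y)$.

Over all stages there are $(2h/\tau)(2/\tau)^h\kappa^{-h}=O(\varepsilon^{-5h-4})$ auxiliary graphs. Each contributes at most one path per node of $A$ in the approximate case, and $O(\log n/\varepsilon)$ in the exact case. No new path ends outside $A$.

**Lemma 5.** *Let $p$ be a path from $s$ with $\bar{\mathbf c}(p)\le\mathbf 1$, and let $p_0$ be a prefix after which $p$ visits only nodes of $A$. Suppose that $q_0\in\mathcal T_0$ has the same end as $p_0$, that $\|\bar{\mathbf c}(q_0)\|_1\le\kappa$, and, in the exact case, that $b(q_0)\le b(p_0)$.*

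*Then the final tree contains a path $q$ with the same end as $p$ and with $\bar{\mathbf c}(q)\le\bar{\mathbf c}(p)+\frac\varepsilon2\mathbf 1$. In the exact case, also $b(q)\le b(p)$.*

*Proof.* Cut the remainder of $p$ into pieces, each consisting of one edge followed by a maximal subpath on which $\|\bar{\mathbf c}\|_1\le\tau$. Such a subpath and the first edge of the next piece together cost more than $\tau$. Hence there are at most $1+h/\tau\le2h/\tau$ pieces. Let $p_t$ be $p_0$ followed by the first $t$ pieces.

We find paths $q_t\in\mathcal T_t$ with the same end as $p_t$, and with $b(q_t)\le b(p_t)$ in the exact case. Let $\boldsymbol\theta_t$ be the componentwise positive part of $\bar{\mathbf c}(q_t)-\bar{\mathbf c}(p_t)$, and let $\Phi_t=\|\boldsymbol\theta_t\|_2$. We maintain
$$\Phi_t^2\le\kappa^2+93h^3\kappa^2\tau t .\tag{3}$$
This holds for $t=0$. For $t\le2h/\tau$ it implies $\Phi_t\le14h^2\kappa\le\varepsilon/2$, which proves the lemma.

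Let $y$ be $q_t$ followed by the next piece, and let $e$ be the first edge of that piece. Since $\bar{\mathbf c}(q_te)\le(1+\varepsilon/2)\mathbf 1$, the path $q_te$ is a seed for some $\mathbf z$. Let $\boldsymbol\lambda^*=\boldsymbol\theta_t/\Phi_t$, or $\mathbf 0$ if $\Phi_t=0$. Choose $\boldsymbol\lambda$ with $\boldsymbol\lambda^*\le\boldsymbol\lambda\le\boldsymbol\lambda^*+\kappa\mathbf 1$. Then $y$ is a shoot with $\operatorname{sc}(y)\le(h+1)\tau\le 2h\tau$ and $\mathbf z\le\bar{\mathbf c}(y)\le\mathbf z+2\tau\mathbf 1$.

Let $q_{t+1}$ be the shoot $y'$ given by (P). This preserves the condition on $b$. Put $\boldsymbol\Delta=\bar{\mathbf c}(y')-\bar{\mathbf c}(y)$. We have $\bar{\mathbf c}(y')\ge\mathbf z$, $\boldsymbol\lambda\ge\kappa\mathbf 1$ and $\operatorname{sc}(y')\le3h\tau$. Therefore $-2\tau\le\Delta_i\le3h\tau/\kappa$ for all $i$, and
$$\boldsymbol\lambda^*\cdot\boldsymbol\Delta=\boldsymbol\lambda\cdot\boldsymbol\Delta-(\boldsymbol\lambda-\boldsymbol\lambda^*)\cdot\boldsymbol\Delta\le\kappa\tau+2h\kappa\tau\le3h\kappa\tau .$$
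Using $\Phi_t\le14h^2\kappa$ and $\tau=\kappa^4$, we conclude that
$$\Phi_{t+1}^2\le\|\boldsymbol\theta_t+\boldsymbol\Delta\|_2^2\le\Phi_t^2+6h\kappa\tau\Phi_t+9h^3\tau^2/\kappa^2\le\Phi_t^2+93h^3\kappa^2\tau .$$
Thus (3) holds for $t+1$. ∎

**Theorem 2.** *The following can be built in polynomial time:*

*(i) a one-exact $\varepsilon$-Pareto tree of width $O(\varepsilon^{-5d}L^{d-1}\log n)$;*

*(ii) an $\varepsilon$-Pareto tree of width $O(\varepsilon^{-5d-5}L^{d-1})$.*

*Proof.* Normalize the smallest edge cost in each objective to $1$. For each *scale* $\mathbf j\in\{0,\dots,\lceil L\rceil\}^h$, run the construction with $\bar c_i=c_i/2^{j_i}$, and take the union of the resulting trees. Every non-empty simple path $p$ has a scale at which $\bar{\mathbf c}(p)\in(\frac12,1]^h$. At that scale, the conclusion of Lemma 5 says that $p$ is covered. It remains to choose $\mathcal T_0$ and $A$.

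(i) Let $\mathcal T_0$ consist of the empty path, and let $A=V$. Lemma 5 applies with $p_0$ and $q_0$ empty. There are $O(L^{d-1})$ scales, which gives the bound.

(ii) Group the scales into *diagonals*, whose members differ by multiples of $\mathbf 1$. There are $O(L^{d-1})$ diagonals. Let $\delta_{\mathbf j}(v)$ be the distance from $s$ to $v$ under the edge lengths $\|\bar{\mathbf c}(e)\|_1$. Let $\mathcal T_0$ be a shortest path tree for these lengths, the same tree being used throughout a diagonal. Put
$$A=\{v:\kappa<\delta_{\mathbf j}(v)\le d\}.$$
If $\bar{\mathbf c}(p)\le\mathbf 1$, then $\delta_{\mathbf j}\le d$ at all nodes of $p$. So Lemma 5 applies with $p_0$ ending at the last node of $p$ where $\delta_{\mathbf j}\le\kappa$.

Since $\delta_{\mathbf j+\mathbf 1}=\delta_{\mathbf j}/2$, each node belongs to $A$ for only $O(\log(1/\kappa))$ scales of a diagonal. A diagonal therefore contributes $O(\varepsilon^{-5d-5})$ paths per node. ∎

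## 4 A Lower Bound for One-Exact Trees

We build a layered graph that branches according to a sequence of bits. The $a$-cost of a good path encodes the bits that it will meet in the coming layers. A node does not determine these future bits, so it has to keep paths for many of their values.

### 4.1 The Construction

Assume (1) and let $n$ be large. Put
$$\ell=\Big\lfloor\log\frac{\log n}6\Big\rfloor,\qquad D=\Big\lceil\frac{\ell}{\lfloor\log(2/\varepsilon)\rfloor}\Big\rceil,\qquad Q=2^{\lfloor\ell/D\rfloor},\qquad B=\frac Q2,\qquad J=Q^D .$$
These choices give
$$2\le B\le\frac1\varepsilon,\qquad J\le\frac{\log n}6,\qquad B^D\ge\frac{\log n}{12\cdot4^D},\qquad D\le1+\frac{\log\log n}{\log(1/\varepsilon)} .\tag{4}$$
Further, let
$$K=\Big\lceil\frac{\ln C}{8\varepsilon}\Big\rceil,\qquad H=J(DB+K),\qquad \eta=\frac{\varepsilon}{DJ},\qquad \alpha=1+\eta .$$

We first take $d=2$, with objectives $a$ and $b$. There are layers $0,\dots,J$ and *registers* $0,\dots,D-1$. Register $i$ *ticks* at layer $j\ge1$ if $Q^i$ divides $j$. A *history* $\omega$ for layer $j$ assigns a bit to every tick in layers $1,\dots,j$. There are at most $2J$ ticks in all.

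The set $E_j$ of edges of layer $j$ consists of all tuples $e=(\omega,\sigma,\beta,\mathbf y)$, where

* $\omega$ is a history for layer $j$;
* $\sigma$ and $\beta$ are integers with $0\le\sigma<2^jH$ and $0\le\beta<K$;
* $\mathbf y\in\{0,\dots,B-1\}^D$ gives the contents of the registers.

The *position* of $e$ is
$$x(e)=\mu_j+J\beta+\sum_iQ^iy_i,\qquad\text{where }\ \mu_j=B\sum_iQ^i\lfloor j/Q^i\rfloor .$$
Note that $\mu_J=DBJ$ and $0\le x(e)<H$. The head of $e$ is the node $(j,\omega,\sigma-x(e))$. If $V_j$ is the set of these heads, then
$$\frac{|E_j|}{|V_j|}\ge\frac{2^jHKB^D}{2^jH+H}\ge\frac{KB^D}2 .\tag{5}$$

For $j\ge1$, the *parent* $\pi(e)\in E_{j-1}$ is obtained as follows. Replace $\sigma$ by $\lfloor\sigma/2\rfloor$. For each register $i$ that ticks at layer $j$, with bit $\omega_{ij}$, replace $y_i$ by $\lfloor y_i/2\rfloor+\omega_{ij}B/2$. Then delete the bits of layer $j$ from $\omega$.

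The tail of $e$ is the head of $\pi(e)$, and edges of layer $0$ have tail $s$. A tick changes a register by at most $B/2$, and register $0$ ticks at every layer. Hence
$$0<x(e)-x(\pi(e))\le\tfrac32(\mu_j-\mu_{j-1}).\tag{6}$$
The costs of $e\in E_j$ are
$$a(e)=\alpha^{x(e)}-\alpha^{x(\pi(e))},\qquad b(e)=1+(J+2)^{-(\sigma+1)2^{J-j}},$$
where the subtracted term is omitted for $j=0$.

A path $p^*=e_0^*\cdots e_J^*$ is *canonical* if each edge is the parent of the next. Its first cost telescopes to $\alpha^{x(e_J^*)}$. All edges of a layer have the same number of children: there are two choices for $\sigma$, and two for each register that ticks next. Consequently, in a uniformly random canonical path, $e_j^*$ is uniform in $E_j$.

### 4.2 The Analysis

Fix a canonical path $p^*$ and a path $p=e_0\cdots e_J$ that covers it one-exactly. The two paths end at the same node, so $e_j$ and $e_j^*$ have the same history. Put $e_j'=\pi(e_{j+1})$ for $j<J$, and $e_J'=e_J^*$. Define
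$$t_j=\sigma(e_j)-\sigma(e_j^*),\qquad t_j'=\sigma(e_j')-\sigma(e_j^*).$$
The edges $e_j$ and $e_j'$ have the same head, so we may also define
$$z_j=x(e_j)-t_j=x(e_j')-t_j' .\tag{7}$$

**Lemma 6.** *We have $t_j\ge0$ for all $j$, and $0\le t_{j-1}'\le\lceil t_j/2\rceil$ for $j\ge1$. Moreover, $\sum_jt_j\le11DJ$.*

*Proof.* Let $\sigma^*=\sigma(e_J^*)$, so that $\sigma(e_j^*)=\lfloor\sigma^*/2^{J-j}\rfloor$. Each edge of $p^*$ has $b\le1+(J+2)^{-\sigma^*-1}$, and hence $b(p^*)<J+1+(J+2)^{-\sigma^*}$. If $t_j<0$, then $b(e_j)\ge1+(J+2)^{-\sigma^*}$, which would give $b(p)>b(p^*)$. So $t_j\ge0$. The bounds on $t_{j-1}'$ follow from the definition of the parent.

For $j\ge1$, (7) gives $a(e_j)=\alpha^{z_j+t_j}-\alpha^{z_{j-1}+t'_{j-1}}$. This number is positive, so dividing it by $\alpha^{t'_{j-1}}$ cannot increase it. Therefore
$$a(e_j)\ge\alpha^{z_j+\lfloor t_j/2\rfloor}-\alpha^{z_{j-1}}\ge\alpha^{z_j}-\alpha^{z_{j-1}}+\eta\lfloor t_j/2\rfloor\alpha^{z_j}.$$
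The same holds for $j=0$ without the subtracted term. Summing over $j$, we get
$$a(p)\ge\alpha^{z_J}+\eta\sum_j\lfloor t_j/2\rfloor\alpha^{z_j}.$$

By (6), (7) and $t'_{j-1}\le t_j$, we have $z_j-z_{j-1}\le\frac32(\mu_j-\mu_{j-1})$. Since $\eta\mu_J=\varepsilon B\le1$, this implies
$$\alpha^{z_j}\ge\exp(-3/2)\,\alpha^{z_J}\ge\alpha^{z_J}/4.5 .$$
Finally, $\alpha^{z_J}=a(p^*)$ and $a(p)\le(1+\varepsilon)a(p^*)$. Thus $\sum_j\lfloor t_j/2\rfloor\le4.5\,\varepsilon/\eta=4.5DJ$, and $\sum_jt_j\le9DJ+J+1\le11DJ$. ∎

Call two edges of a layer *close* if they have the same history and their vectors $(\sigma,\beta,\mathbf y)$ are at $\ell_1$-distance at most $356D$. Each edge is close to at most
$$N_D=2^{D+2}\binom{357D+2}{D+2}=2^{O(D)}$$
edges.

**Lemma 7.** *The edge $e_j$ is close to $e_j^*$ in at least half of the layers.*

*Proof.* By (7) and Lemma 6,
$$\sum_j|x(e_j)-x(e_j')|=\sum_j|t_j-t_j'|\le22DJ .$$
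Write $y_D=\beta$, so that $y_0,\dots,y_D$ are digits of the position with weights $Q^0,\dots,Q^D$. Let $\xi_{ij}=|y_i(e_j)-y_i(e_j')|$.

Suppose that $r$ is the highest digit in which $e_j$ and $e_j'$ differ. Since $Q=2B$, the lower digits satisfy $\sum_{i<r}Q^i\xi_{ij}<Q^r/2$. Hence $|x(e_j)-x(e_j')|\ge\frac12Q^r\xi_{rj}$, while $\sum_iQ^i\xi_{ij}\le\frac32Q^r\xi_{rj}$. It follows that
$$\sum_j\sum_{i=0}^DQ^i\xi_{ij}\le66DJ .\tag{8}$$
Taking parents preserves $\beta$, and $Q^D=J$. So (8) gives $|\beta(e_j)-\beta(e_j^*)|\le66D$ in every layer.

Now fix a register $i<D$, and let $u_j=\max\{|y_i(e_j)-y_i(e_j^*)|-1,\,0\}$. Then $u_J\le\xi_{iJ}$. At a tick the two paths use the same bit, so taking parents turns a difference of $g$ into one of at most $\lceil g/2\rceil$. Therefore
$$u_{j-1}\le\xi_{i,j-1}+\begin{cases}u_j/2&\text{if register } i\text{ ticks at layer } j,\\ u_j&\text{otherwise.}\end{cases}$$
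The register ticks once every $Q^i$ layers. Unrolling the recurrence, each $\xi_{ij}$ thus contributes at most $Q^i(1+\frac12+\frac14+\cdots)\xi_{ij}=2Q^i\xi_{ij}$ to the sum of the $u_j$. Summing over the registers and using (8) and Lemma 6,
$$\sum_j\big(t_j+\|\mathbf y(e_j)-\mathbf y(e_j^*)\|_1\big)\le11DJ+D(J+1)+132DJ\le145DJ .$$
At least half of the summands are at most $290D$. Adding the bound $66D$ for $\beta$ completes the proof. ∎

We can now prove the lower bound for every number of objectives.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $d\ge2$, let $n$ be sufficiently large in terms of $d$, and let $C$ and $\varepsilon$ satisfy (1). Then there is a simple acyclic digraph with at most $n$ nodes and cost ratio at most $C$ in which every one-exact $\varepsilon$-Pareto tree has width*
$$\Omega\big((L/\varepsilon)^{d-1}(\log n)^{1-c_0/\log(1/\varepsilon)}\big).$$

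*Proof.* First let $d=2$. Choose a covering path from the tree for each canonical path, and let $F_j\subseteq E_j$ be the set of edges of layer $j$ that the chosen paths use. For a random canonical path, $e_j^*$ is close to an edge of $F_j$ with probability at most $N_D|F_j|/|E_j|$. Lemma 7 therefore gives
$$\frac1{J+1}\sum_j\frac{|F_j|}{|E_j|}\ge\frac1{2N_D}.\tag{9}$$
By prefix closure, every edge of $F_j$ is the last edge of a path in the tree.

For $d>2$, add $d-2$ approximate objectives. Replace each edge of layer $0$ by parallel copies, one for each *type* $\mathbf w\in\{0,\dots,K-1\}^{d-2}$. The copy of type $\mathbf w$ costs $(1+2\varepsilon)^{w_i}$ in the $i$-th new objective, and its $b$-cost is increased by $\sum_i(K-w_i)$. All other edges cost $\varepsilon/J$ in each new objective.

Suppose that a path of type $\mathbf w$ covers a canonical path of type $\mathbf w^*$ one-exactly. Its $i$-th new cost is $(1+2\varepsilon)^{w_i}+\varepsilon$, which forces $w_i\le w_i^*$. The original $b$-costs of both paths lie in $(J+1,J+2)$, so exactness then forces $\mathbf w=\mathbf w^*$.

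Hence (9) holds separately for each type, and different types give different paths of the tree. Summing over the types and using (5), some layer has on average at least
$$\frac{K^{d-1}B^D}{4N_D}\ \ge\ K^{d-1}\,2^{-O(D)}\log n$$
paths per node. Since $C\ge n$, we have $K=\Omega(L/\varepsilon)$. The bound on $D$ in (4) now gives the stated width.

It remains to check the size and the costs. We have $8^J\le\sqrt n$, $K\le n^{1/(3d)}$ and $H\le J(J+K)$. The number of edges is thus at most
$$(J+1)\,8^JHJK^{d-1}=O(n^{5/6}\log^4n).$$
Subdividing every edge into two equal halves gives a simple graph with at most $n$ nodes. This changes neither the cost ratios nor the paths to the original nodes.

Before subdivision, the costs $a$ lie in $[\eta,\ \exp(2)\,C^{1/8}]$, the new costs lie in $[\varepsilon/J,\ C^{1/4}]$, and the costs $b$ lie in $[1,\ 2+dK]$. As $1/\varepsilon\le n^{1/6}$ and $C\ge n$, all ratios are at most $C$ for large $n$. ∎

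Combining Theorems 1 and 3 gives a tight bound for two objectives.

**Corollary 1.** *Let $d=2$, assume (1), and let $\varepsilon\le(\log n)^{-\zeta}$ for a constant $\zeta>0$. Then the minimum width of a one-exact $\varepsilon$-Pareto tree is $\Theta(L\log n/\varepsilon)$ in the worst case.*

The costs in this construction have polynomially many bits. We do not know whether Theorem 3 holds for costs of $O(\log n)$ bits.

## 5 Applications

Let $W$ be the smaller of the bounds in Theorems 1 and 2(i).

### 5.1 QoS Routing Tables

Fix a destination. In a *label-swapping scheme*, a packet carries an index into the table of its current node, and the entry specifies the next edge and the next index. The routes that reach the destination are closed under suffixes, so their reversals form a path tree. Conversely, every path tree in the reversed graph gives such a scheme, with one entry per path.

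Thus $W$ entries per node suffice to serve every request of the form "minimize $c_d$ subject to $c_i\le x_i$ for $i<d$". The sender selects an entry of least $c_d$ among those with $c_i\le(1+\varepsilon)x_i$ for all $i<d$. If the request is feasible, the selected route has $c_d$ at most the optimum.

Any scheme with this guarantee yields a one-exact Pareto tree. In the range (1), Theorem 3 therefore bounds its largest table from below.

### 5.2 Non-Additive Shortest Paths

The utility functions of [12, Theorem 2] have the form
$$\mathcal U(\mathbf x)=\sum_j\alpha_j\,\mathcal G_j(x_d)\prod_{i<d}x_i^{\beta_{ji}},$$
where $\alpha_j,\beta_{ji}\ge0$ and each $\mathcal G_j$ is non-negative and non-decreasing. Let $\Delta=\max_j\sum_i\beta_{ji}$. As shown there, if $q$ covers $p$ one-exactly, then $\mathcal U(\mathbf c(q))\le(1+\varepsilon)^\Delta\,\mathcal U(\mathbf c(p))$. One tree of width $W$ therefore contains a $(1+\varepsilon)^\Delta$-optimal path for every target and every such $\mathcal U$.

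### 5.3 Sparse Subgraphs

The edges used by a one-exact tree of width $W$ form a subgraph of in-degree at most $W$, in which every path of $G$ from $s$ is covered one-exactly. For $d=2$, inequality (9) counts distinct edges, so the bound of Theorem 3 also applies to the maximum in-degree of any such subgraph. Under the assumptions of Corollary 1, the worst-case optimal in-degree is therefore $\Theta(L\log n/\varepsilon)$.

## A Appendix

### A.1 Proof of Lemma 1

The proof combines the lottery of [6], computed by multiplicative weights [7], with the iterated rounding of [10].

Consider $N'\ge1$ lists on $M$ items, and an integer $K\ge0$. Let $\ell_a(S)$ be the fraction of these lists in which $S$ exposes item $a$.

Given positive weights on the items, draw $a$ and the $K$ elements of $S$ independently, with probabilities proportional to the weights. In a fixed list, at most one of the $K+1$ draws is exposed by the other $K$. By symmetry, $\mathbb E[\ell_a(S)]\le1/(K+1)$. The probability that a given number of draws all miss a given prefix is an explicit power. So the method of conditional expectations finds a set $S$ of size at most $K$ for which the weighted average of $\ell_a(S)$ is at most $1/(K+1)$.

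Start with unit weights and perform $q=2(K+1)\lceil\log(M+1)\rceil$ rounds. In round $t$, find such a set $S_t$ and multiply the weight of each item $a$ by $1+\ell_a(S_t)$. Since $1+x\ge2^x$ on $[0,1]$, comparing the final weight of $a$ with the total weight gives
$$2^{\sum_t\ell_a(S_t)}\le M\Big(1+\frac1{K+1}\Big)^q,\qquad\text{and hence}\qquad\frac1q\sum_t\ell_a(S_t)\le\frac2{K+1}.$$

Call an occurrence of an item in a list *early* if more than half of $S_1,\dots,S_q$ expose it. Each item has at most $4N'/(K+1)$ early occurrences.

In each list, at least half of the sets expose only early occurrences. Indeed, if the list has an occurrence that is not early, then at least half of the sets fail to expose the first such occurrence, and these sets expose nothing after it. By averaging, some $S_t$ exposes only early occurrences in at least half of the lists. Add this set to the output and delete those lists. Later additions to the output cannot expose anything new in them.

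Repeat this step for $i=0,1,\dots$ with $K=\lfloor\frac N6(\frac23)^i\rfloor$, until no list remains. Step $i$ starts with $N'\le N2^{-i}$ lists. The output has size at most $\sum_i\frac N6(\frac23)^i=N/2$, and it exposes each item in at most
$$\sum_{i\ge0}\frac{4N2^{-i}}{\frac N6(\frac23)^i}=24\sum_{i\ge0}\Big(\frac34\Big)^i=96$$
lists. ∎
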